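# Linear Speedup of Distributed SGD with Communication Set by the Noise Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Periodic quantized averaging preserves the $\mathcal O(1/\sqrt{MK})$ rate of distributed non-convex SGD, but its guarantee requires communication proportional to the model dimension $N$. We show that the eigenvalues of the gradient-noise covariance can replace the dimension. For shared training data and messages of $\tilde{\mathcal O}(k)$ bits, we replace the quantization factor $q\approx N/k$ in the rate of Jiang and Agrawal by a spectral factor $q_k\le N/k$. If the $l$th eigenvalue is $\mathcal O(l^{-2})$, polylogarithmically many bits per node and period give linear speedup in any dimension. The eigenvectors may be unknown and may change arbitrarily with the model, and no moment beyond the variance is assumed. A lower bound shows that $q_k$ is the right factor for every spectrum, up to a logarithm in the number of bits. For partitioned data, a second method saves a factor of up to $\sqrt n$ on $n$ nodes.

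## 1 Introduction

In data-parallel training, $n$ nodes each evaluate $m$ sample gradients per iteration in order to solve

$$\min_{x\in\mathbb R^N} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi).$$

Put $M=mn$. A method has *linear speedup* if $K$ iterations bring the expected squared gradient norm down to $\mathcal O(1/\sqrt{MK})$. For large models, the main obstacle is the amount of data that the nodes must exchange.

Jiang and Agrawal [1] proposed PQASGD, in which each node sends one quantized update every $p$ iterations. For an unbiased quantizer of relative variance $q$, a learning-rate constant $\theta$ and large $K$, their Theorem 3 gives the rate

$$\frac{2\Delta/\theta+2(1+2q)L\theta\sigma^2+12qpmL\theta\varsigma^2}{\sqrt{MK}},\tag{1}$$

in the notation of §3.1. A $k$-bit quantizer for arbitrary vectors has $1+q=\Omega(N/k)$ [2]. Later methods remove $q$ from the leading term by sending proportionally more messages. To reach accuracy $\epsilon$ with linear speedup, their guarantees still use order $N\Lambda$ bits per node, where $\Lambda=L\Delta/\epsilon$.

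Nodes that share their data communicate only to average out noise. We ask how much they must send when that noise is unevenly spread over directions.

**Contributions** Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of the noise covariance. Our main result, Theorem 2, proves (1) for shared data, up to constants, with $q$ replaced by

$$q_k=\sigma^{-2}\sum_l\lambda_l\min\{l/k,\;n\}.$$

Each node sends $\tilde{\mathcal O}(k)$ bits per period. The method communicates a dense direction by naming a training sample, which the other nodes then evaluate themselves. Theorem 3 gives a matching lower bound for protocols that re-evaluate samples in this way.

Theorem 1 treats partitioned data, where such re-evaluation is impossible. It holds for every value of $\varsigma$.

The table lists the bits per node that suffice for linear speedup as $\epsilon\to0$. Entries are divided by $\Lambda$, and logarithms are omitted.

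| Noise spectrum | Generic compression [3–6] | Any data (Theorem 1) | Shared data (Theorem 2) |
|---|---|---|---|
| arbitrary | $N$ | $N$ | $N$ |
| rank $r$ | $N$ | $N\min\{1,\sqrt{r/n}\}$ | $r$ |
| $\lambda_l\propto l^{-a}$, $1<a<2$ | $N$ | $N/n^{1-1/a}$ | $n^{(2-a)/(a-1)}$ |
| $\lambda_l\propto l^{-a}$, $a\ge2$ | $N$ | $N/\sqrt n$ | $1$ |

## 2 Related Work

**Generic Compression** QSGD [7] introduced the type of stochastic rounding that we use. SCAFCOM [3] and NEOLITHIC [4] have a leading term free of $q$, and use order $(1+q)\Lambda$ rounds. The sharpest stochastic bounds we know are those of Shadowheart SGD [5] for a common distribution and of Begunov and Tyurin [6], who also treat different distributions. Both contain a term coupling noise and compression, which returns the cost to order $N\Lambda$ per node at linear speedup. With exact gradients, MARINA and DASHA [8, 9] save a factor $\sqrt n$. Algorithm 1 builds on their tracking recursion and on local momentum [10].

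**Structured Compression** Communication can be reduced when gradients are nearly sparse [11], under $\ell_1$ geometry [12], or when the Hessian has small trace [13]. We restrict neither the gradient nor the Hessian beyond smoothness.

Several of our ingredients have precedents. Echo-CGC [14] describes a gradient through earlier broadcast gradients. Subspaces spanned by commonly known samples appear in private optimization [15] and kernel mean estimation [16]. Lemma 1 adapts the determinant argument for online row sampling [17] to residual sampling [18]. Lemma 2 is the adaptive sampling lemma of [19].

**Lower Bounds** Tyurin [20] proves a dimension-dependent barrier even for a common distribution. It concerns randomly sparsified messages and does not cover Algorithm 2. Kim [21] gives bit lower bounds for quadratics.

Our lower bound uses hidden chains [22, 23] and a stage-counting argument like that of [24]. Its information bound follows work on distributed Gaussian estimation [25, 26] and on the use of the logarithmic Sobolev inequality in estimation [27].

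## 3 Analysis of Joint Gradient Quantization

### 3.1 Notation and Assumptions

**Notation**

- $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Euclidean, Frobenius and nuclear norms.
- $P_V$ is the orthogonal projection onto $V$. A bar denotes an average over nodes.
- For $y\in\mathbb R^d$, $\mathrm{rd}_\phi(y)$ rounds each coordinate independently and without bias to an adjacent multiple of $\sqrt{\phi/d}$.
- $c$ and $C$ denote positive absolute constants. We take $n\ge2$, $\sigma>0$ and $\Lambda=L\Delta/\epsilon\ge1$.

**Assumptions** These are the assumptions of [1].

- Each $\nabla f_i$ is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.
- Samples are independent. Sample gradients are unbiased and have variance at most $\sigma^2$.
- $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\varsigma^2$ for all $x$.

Nodes have public random coins and communicate by broadcast. The public history determines who speaks. *Bits per node* means the expected total number of bits broadcast, divided by $n$.

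**Noise Spectrum** Let $\lambda_1(x)\ge\lambda_2(x)\ge\dots$ be the eigenvalues of $\Sigma(x)=\frac1n\sum_i\operatorname{Cov}\nabla F_i(x;\xi)$. Define

$$q_k=\sup_x\sum_l\frac{\lambda_l(x)}{\sigma^2}\min\Big\{\frac lk,n\Big\},\qquad 
\rho=\sup_x\sum_l\min\Big\{\frac{n\lambda_l(x)}{\sigma^2},\frac{\sqrt{n\lambda_l(x)}}{\sigma}\Big\}.\tag{2}$$

Every problem satisfies $q_k\le N/k$ and $\rho\le n$, so these definitions add no assumption.

### 3.2 Joint Quantization

In Algorithm 1 the nodes speak in turn. Each describes its vector through those already sent in full, and sends its own in full only with a probability governed by the remainder. Both of our algorithms accumulate gradients at a common point during a period, whereas PQASGD takes local steps.

---

**Algorithm 1** Jointly quantized SGD on node $i$

**Require:** $p=\lceil14\sigma^2/(M\epsilon)\rceil$, $R=\lceil8\Lambda\rceil$, $\phi=n\epsilon/14$, $\beta=n^{-1/4}$

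Average $mp$ sample gradients at $x_0$ to get $\hat g_{-1,i}$. Broadcast $v_{0,i}=h_{0,i}=\mathrm{rd}_{\phi/n}(\hat g_{-1,i})$. Then, for $t=0,\dots,R-1$:

1. Average $mp$ fresh sample gradients at $x_t$ to get $\hat g_{t,i}$.
2. Put $y_{t,i}=\hat g_{t,i}-(1-\beta)v_{t,i}-\beta h_{t,i}$ and $\tilde y_{t,i}=\mathrm{rd}_{\phi/n}(y_{t,i})$.
3. Let $V$ be the span of the vectors sent in full by nodes $1,\dots,i-1$ in this period. Put $s=(I-P_V)\tilde y_{t,i}$ and $\pi_i=\min\{1,\|s\|^2/\phi\}$.
4. Broadcast $\mathrm{rd}_\phi(P_V\tilde y_{t,i})$, rounded in the Gram–Schmidt basis of $V$, and call it $c_{t,i}$. With probability $\pi_i$, also send $\tilde y_{t,i}$ in full and add $s/\pi_i$ to $c_{t,i}$.
5. Put $g_t=\bar h_t+\bar c_t$ and $x_{t+1}=x_t-g_t/(2L)$.
6. Put $v_{t+1,i}=(1-\beta)v_{t,i}+\beta\hat g_{t,i}$ and $h_{t+1,i}=h_{t,i}+\beta c_{t,i}$.

---

**Convergence Rate** The algorithm needs no knowledge of the spectrum, which affects only the number of bits it sends.

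**Theorem 1.** *Under the assumptions in §3.1, let $N\ge n$. Algorithm 1 achieves $\frac1R\sum_{t<R}\mathbb E\|\nabla f(x_t)\|^2\le\epsilon$ in*

$$K=\mathcal O\Big(\frac{L\Delta\sigma^2}{M\epsilon^2}+\frac{L\Delta}\epsilon\Big)$$

*iterations. The number of bits per node is*

$$\mathcal O\Big(\frac{\sqrt n+\rho}{n}\,N\Lambda\log n+N\log\Big(n+\Lambda+\frac{\varsigma^2}\epsilon\Big)\Big).$$

**Linear Speedup** This iteration count is that of full-communication SGD. Heterogeneity enters only through the length of the first message. When $\rho=\mathcal O(\sqrt n)$, the bit count matches, up to logarithms, what [8, 9] obtain with exact gradients.

## 4 Periodic Replayed Averaging SGD (PRASGD)

Now suppose that the training data are shared, so $F_i=F$ and $\mathcal D_i=\mathcal D$. With public sampling seeds, a sample is identified by its owner and its position in that owner's stream. To *replay* a sample means that all nodes evaluate its gradient at the common model. Replays count against the $m$ evaluations that each node makes per iteration.

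PRASGD uses replays to build a common basis for the main noise directions. Nodes exchange only a few coefficients in this basis. All remaining directions are taken from a replayed mini-batch, at no communication cost.

---

**Algorithm 2** One period of PRASGD

**Require:** model $x_t$, learning rate $\gamma$, integer budget $k\ge1$, $b=m\lfloor p/4\rfloor$, $J=\lceil\log_2n\rceil$

1. Each node evaluates $b$ fresh sample gradients. Call the pooled gradients $X_1,\dots,X_{nb}$, and let $g_i$ be the mean of those of node $i$.
2. Replay a uniformly chosen sample, with gradient $X_*$. Put $a_s=X_s-X_*$ and $V_0=\{0\}$.
3. For $j=1,\dots,J$:
   - Put $w_s=1+\lfloor n\operatorname{dist}(a_s,V_{j-1})^2/\sigma^2\rfloor$. Each node broadcasts its total weight. Put $E_{j-1}=\sigma^2\sum_sw_s/(n^2b)$.
   - Draw $2^{j+2}k$ samples independently with probabilities proportional to $w_s$. For each draw, a public coin picks the owner, who picks and broadcasts the position.
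   - Replay these samples. Let $V_j$ be the span of $V_{j-1}$ and their vectors $a_s$. Let $B_j$ be the Gram–Schmidt basis of $V_j\cap V_{j-1}^\perp$.
4. Replay $b$ samples drawn uniformly with replacement from the pool. Let $g_0$ be their mean gradient.
5. For each node $i$ and each nonempty $B_j$, public coins draw $k$ vectors $e\in B_j$ uniformly and independently. For each, node $i$ broadcasts $z_e=\mathrm{rd}_{E_{j-1}/(b|B_j|)}\langle e,g_i-g_0\rangle$. Put $c_{ij}=\frac{|B_j|}k\sum z_ee$, summed over the draws.
6. Put $g=g_0+\frac1n\sum_{i,j}c_{ij}$ and $x_{t+1}=x_t-\gamma g$.

---

**Convergence Rate** The replays fit into $p$ iterations provided that

$$p\ge2(J+1)+32nk/m.\tag{3}$$

**Theorem 2.** *Under the assumptions in §3.1, suppose that the data are shared, (3) holds, $\gamma\le1/L$ and $K=pR$. Then PRASGD sends $\mathcal O((k+\log n)\log(Mp))$ bits per node and period, and*

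$$\frac1R\sum_{t<R}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2p\Delta}{\gamma K}+\frac{2304(1+q_k)L\gamma\sigma^2}{Mp}.$$

*In particular, for $\gamma=p\theta\sqrt{M/K}$ and $K\ge M\theta^2p^2L^2$, the bound is*

$$\frac{2\Delta/\theta+2304(1+q_k)L\theta\sigma^2}{\sqrt{MK}}.$$

Taking $\gamma=1/L$ and $R=\lceil4\Lambda\rceil$ gives the total cost.

**Corollary 1.** *Let $\epsilon$ be small enough that $p=\lceil4608(1+q_k)\sigma^2/(M\epsilon)\rceil$ satisfies (3). Then PRASGD reaches accuracy $\epsilon$ in*

$$K=\mathcal O\big((1+q_k)L\Delta\sigma^2/(M\epsilon^2)\big)$$

*iterations, with $\mathcal O(\Lambda(k+\log n)\log(MK))$ bits per node.*

**Linear Speedup** Any $k$ with $q_k=\mathcal O(1)$ gives linear speedup. Rank $r$ implies $q_k\le r/k$ and $\rho\le\sqrt{nr}$. If $\lambda_l(x)=\mathcal O(\sigma^2l^{-a})$, summing (2) gives the remaining rows of the table:

- For $1<a<2$, $q_k=\mathcal O(n^{2-a}k^{1-a})$ and $\rho=\mathcal O(n^{1/a})$.
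- For $a\ge2$, $q_k=\mathcal O(\log(nk)/k)$ and $\rho=\mathcal O(\sqrt n\log n)$.

## 5 Lower Bound

We consider two classes of randomized protocols. Both allow arbitrary encoders, local steps and unlimited interaction between iterations. An evaluation returns $F(x;\xi)$ and $\nabla F(x;\xi)$, and node 1 produces the output.

- In a *replay protocol*, each node evaluates $m$ fresh samples per iteration at points of its choice. In addition, $m$ earlier samples are evaluated publicly, with the samples and points determined by the public history. This class contains PQASGD and both algorithms above.
- In a *free-access protocol*, each node evaluates any $m$ samples of a common infinite i.i.d. pool per iteration, at points of its choice.

**Theorem 3.** *Fix $\lambda_1\ge\lambda_2\ge\dots\ge0$ with sum $\sigma^2$ and at most $N_0$ nonzero terms, and compute $q_k$ from this sequence. Let*

$$\Lambda\ge C,\qquad k\ge C\log(MK\Lambda),\qquad N\ge N_0+C\Lambda\log(MK\Lambda).$$

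*Suppose a $K$-iteration protocol uses at most $k\Lambda$ bits per node and achieves $\mathbb E\|\nabla f(\hat x)\|^2\le\epsilon$ on every shared-data problem of §3.1 with $\lambda_l(x)\le\lambda_l$ for all $l$ and $x$.*

*(a) For a replay protocol, if $q_k\ge4$, then $K\ge c\,q_kL\Delta\sigma^2/(M\epsilon^2)$.*

*(b) For a free-access protocol, $K\ge c\,nL\Delta\sum_{l>Cnk}\lambda_l/(M\epsilon^2)$.*

Part (a) matches Corollary 1 up to a constant in time and one logarithm in bits. For power laws with $1<a<2$ and $N_0\ge 2Cnk$, part (b) has the same order, so the match then extends to unrestricted use of the data.

## 6 Conclusion

On shared data, the noise spectrum determines how limited communication slows training, and linear speedup can cost a number of bits independent of the model dimension. Spectral decay also saves a polynomial factor in $n$ on partitioned data.

Neither method improves on generic compression when the spectrum is flat, and we do not claim that Theorem 1 is optimal. Both methods use several exchanges per period. PRASGD also stores per-sample gradients and needs reproducible arithmetic. We have not evaluated these costs experimentally.

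# Supplemental Materials

## A Proofs of the upper bounds

Two elementary estimates are used in both proofs.

**Inequality 1.** Smoothness gives

$$f(x-\gamma g)\le f(x)-\tfrac\gamma2\|\nabla f(x)\|^2-\tfrac\gamma2(1-L\gamma)\|g\|^2+\tfrac\gamma2\|g-\nabla f(x)\|^2.\tag{4}$$

Suppose that each direction $g$ is conditionally unbiased with variance at most $v$, and that $\gamma\le1/L$. Summing (4) over $R$ steps bounds the average of $\mathbb E\|\nabla f(x_t)\|^2$ by $2\Delta/(\gamma R)+L\gamma v$.

**Inequality 2.** We have $\mathbb E\|\mathrm{rd}_\phi(y)-y\|^2\le\phi/4$. An integer $z$ has a prefix code of length $\mathcal O(\log(2+z^2))$. By concavity, $\mathrm{rd}_\phi(y)\in\mathbb R^d$ takes $\mathcal O(d\log(2+\|y\|^2/\phi))$ bits. The same bound holds with the norm of the rounded vector in place of $\|y\|$.

### A.1 Joint quantization

**Lemma 1.** *Fix the matrix $Y=[\tilde y_{t,1},\dots,\tilde y_{t,n}]$ in Algorithm 1. The number $H$ of vectors sent in full satisfies $\mathbb EH\le\log_2\det(I+YY^\top/\phi)$. Consequently, for any decomposition $Y=A+B$,*

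$$(\ln2)\,\mathbb EH\le\sqrt{2/\phi}\,\|A\|_*+2\|B\|_F^2/\phi.$$

*Proof.* Start with $G=\phi I$, and add $\tilde y_i\tilde y_i^\top/\pi_i$ whenever node $i$ sends in full. Before its turn, $G$ preserves $V$ and equals $\phi I$ on $V^\perp$. Hence $\tilde y_i^\top G^{-1}\tilde y_i\ge\|s\|^2/\phi\ge\pi_i$, so each addition at least doubles $\det G$.

The final matrix satisfies $\mathbb EG\preceq\phi I+YY^\top$. Concavity of $\log\det$ proves the first claim.

For the second, use $YY^\top\preceq2AA^\top+2BB^\top$ and $\ln(1+u^2)\le u$ for $u\ge0$, together with $\ln\det(I+S+S')\le\ln\det(I+S)+\operatorname{tr}S'$ for $S,S'\succeq0$. ∎

***Proof of Theorem 1.*** *Convergence.* Put

$$\delta_{t,i}=\hat g_{t,i}-\nabla f_i(x_t),\qquad \eta_{t,i}=c_{t,i}-y_{t,i},\qquad e_{t,i}=v_{t,i}-h_{t,i},$$

with $x_{-1}=x_0$. Then $\mathbb E\|\delta_{t,i}\|^2\le\sigma^2/(mp)\le\phi$.

The $\eta_{t,i}$ are martingale differences in the order of speaking. Each has second moment at most $3\phi$, since the two roundings and the sampling of $s$ each contribute at most $\phi$.

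The updates give $e_{0,i}=0$ and

$$e_{t+1,i}=(1-\beta^2)e_{t,i}-\beta\eta_{t,i},\qquad g_t-\nabla f(x_t)=\bar\delta_t-(1-\beta)\bar e_t+\bar\eta_t.$$

By orthogonality, $\mathbb E\|e_{t,i}\|^2\le3\phi$ and $\mathbb E\|\bar e_t\|^2\le3\phi/n$. The three terms in the second identity are also orthogonal, so $\mathbb E\|g_t-\nabla f(x_t)\|^2\le7\phi/n=\epsilon/2$. Summing (4) yields

$$\frac1R\sum_{t<R}\mathbb E\Big(\|\nabla f(x_t)\|^2+\tfrac12\|g_t\|^2\Big)\le\frac{4L\Delta}R+\frac\epsilon2\le\epsilon.\tag{5}$$

The iteration count is $K=p(R+1)$.

*Number of full vectors.* Let $D_t$ be the matrix with columns $\delta_{t,i}$. Put $D'_0=D_{-1}$ and $D'_{t+1}=(1-\beta)D'_t+\beta D_t$. The matrix of Lemma 1 is

$$Y_t=D_t-D'_t+W_t,$$

where column $i$ of $W_t$ is $w_{t,i}+\beta e_{t,i}+(\tilde y_{t,i}-y_{t,i})$. Here $-w_{0,i}$ is the initial rounding error, and

$$w_{t+1,i}=(1-\beta)w_{t,i}+\nabla f_i(x_{t+1})-\nabla f_i(x_t).$$

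Convexity and smoothness give $\|w_{t+1,i}\|^2\le(1-\beta)\|w_{t,i}\|^2+\|g_t\|^2/(4\beta)$. By (5), the time average of $\mathbb E\|w_{t,i}\|^2$ is at most

$$\phi/n+\epsilon/(2\beta^2)\le8\phi/\sqrt n.$$

The time average of $\mathbb E\|W_t\|_F^2$ is therefore at most $36\sqrt n\,\phi$.

Let $P$ project onto the eigenvectors of $\Sigma(x_t)$ with eigenvalue above $\sigma^2/n$. Given the past, $D_tD_t^\top$ has mean $n\Sigma(x_t)/(mp)$. Concavity of $S\mapsto\operatorname{tr}S^{1/2}$ and (2) give

$$\mathbb E\|PD_t\|_*\le\sqrt\phi\,\rho,\qquad\mathbb E\|(I-P)D_t\|_F^2\le\phi\rho.$$

The matrix $D'_t$ is a convex combination of earlier noise matrices, so it splits into two parts with the same bounds. By Lemma 1, the time average of $\mathbb EH_t$ is $\mathcal O(\sqrt n+\rho)$.

*Bits.* We have $\dim V\le H_t\le n\le N$. By Inequality 2, period $t$ uses

$$\mathcal O\big(n+NH_t\ln(2+n\|Y_t\|_F^2/\phi)\big)$$

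bits. Moreover,

$$H_t\ln(2+n\|Y_t\|_F^2/\phi)\le H_t\ln(2+n^3)+\|Y_t\|_F^2/(n\phi),$$

and the time average of $\mathbb E\|Y_t\|_F^2$ is $\mathcal O(n\phi)$. This gives the first term in the theorem. The second follows from Inequality 2, Jensen's inequality and

$$\tfrac1n\textstyle\sum_i\mathbb E\|\hat g_{-1,i}\|^2\le2L\Delta+\varsigma^2+\phi.\qquad∎$$

### A.2 Replayed averaging

For $S\succeq0$, let $\tau_h(S)$ be the sum of its eigenvalues after the $h$ largest. It equals the minimum of $\operatorname{tr}((I-P)S)$ over orthogonal projections of rank at most $h$. Hence it is concave and monotone in $S$.

**Lemma 2** ([19]). *Let $A=[a_1,\dots,a_T]$, let $V$ be a subspace, and put $r_s=(I-P_V)a_s$. Draw $4h$ indices independently with positive probabilities $\pi_s\ge\|r_s\|^2/(TE)$. Let $V'$ be spanned by $V$ and the drawn columns. Then*

$$\mathbb E\,\frac1T\sum_s\operatorname{dist}(a_s,V')^2\le\tau_h(AA^\top/T)+E/4.$$

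*Proof.* For each of the first $\min\{h,T\}$ right singular vectors $z$ of $A$, put

$$y_z=P_VAz+\frac1{4h}\sum_{s\text{ drawn}}\frac{z_sr_s}{\pi_s}\in V'.$$

This vector has mean $Az$ and variance at most $TE/(4h)$. The matrix $\sum_zy_zz^\top$ has its columns in $V'$. Its squared Frobenius distance from $A$ is $\tau_h(AA^\top)+\sum_z\|y_z-Az\|^2$. Take expectations. ∎

***Proof of Theorem 2.*** Step 3 draws at most $16nk$ samples. A period therefore takes at most $p/2+1+J+16nk/m\le p$ iterations. Also $b\ge mp/8$. We condition on $x_t$ and write $\Sigma=\Sigma(x_t)$.

*Residuals.* Define $E_J$ by the same formula as the earlier $E_j$. The mean squared distance of the $a_s$ from $V_j$ lies between $E_j-\sigma^2/n$ and $E_j$.

Averaged over $X_*$, the matrix $\frac1{nb}\sum_sa_sa_s^\top$ is twice the empirical covariance of the pool. Its expectation is thus at most $2\Sigma$. Lemma 2 and concavity give

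$$\mathbb EE_0\le2\sigma^2+\frac{\sigma^2}n,\qquad\mathbb EE_j\le2\tau_{2^jk}(\Sigma)+\tfrac14\mathbb EE_{j-1}+\frac{\sigma^2}n.$$

Exchanging the order of summation,

$$\sum_{j=1}^J2^j\tau_{2^jk}(\Sigma)\le4\sum_l\lambda_l(x_t)\min\{l/k,n\}\le4q_k\sigma^2.$$

Hence $Z=\sum_{j=0}^J2^j\mathbb EE_j$ satisfies $Z\le6\sigma^2+8q_k\sigma^2+Z/2$, that is,

$$Z\le(12+16q_k)\sigma^2.\tag{6}$$

*Dependence on the samples.* The subspaces depend on the same samples as the $g_i$. However, the pool is i.i.d., and the selection probabilities in steps 2 and 3 do not depend on who owns a sample. We may therefore generate the pool, perform these selections, and only afterwards deal the pool uniformly among the nodes.

Condition on everything before the deal. Then $g_i$ averages $b$ draws from the pool without replacement, and $g_0$ independently averages $b$ draws with replacement. Both have the pool mean $\bar X$ as their mean. After projection onto $V_j^\perp$, each has variance at most $E_j/b$. Thus, conditionally,

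$$\mathbb E\sum_{e\in B_j}\langle e,g_i-g_0\rangle^2\le\frac{2E_{j-1}}b,\qquad\mathbb E\|(I-P_{V_J})(g_0-\bar X)\|^2\le\frac{E_J}b.\tag{7}$$

*Variance.* Given steps 1–4, the $c_{ij}$ are independent, and $c_{ij}$ is unbiased for the projection of $g_i-g_0$ onto the span of $B_j$. Its variance is at most

$$\frac{|B_j|}k\Big(\sum_{e\in B_j}\langle e,g_i-g_0\rangle^2+\frac{E_{j-1}}{4b}\Big).$$

By (7) and $|B_j|\le2^{j+2}k$, this has expectation at most $9\cdot2^j\,\mathbb EE_{j-1}/b$.

The conditional mean of $g$ is $\bar X+(I-P_{V_J})(g_0-\bar X)$. Averaging over step 4 gives $\bar X$, and averaging over the pool gives $\nabla f(x_t)$. So $g$ is unbiased. By (6), (7) and $2^J\ge n$, its variance is at most

$$\frac{\sigma^2}{nb}+\frac{\mathbb EE_J}b+\frac{18}{nb}\sum_{j<J}2^j\mathbb EE_j\le\frac{\sigma^2+18Z}{nb}\le\frac{2304(1+q_k)\sigma^2}{Mp}.$$

Inequality 1 gives the rate.

*Bits.* There are three kinds of message.

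- The weights at one level have expected total at most $nb(1+2n)$. They cost $\mathcal O(J\log(nb))$ bits per node over all levels.
- The positions cost $\mathcal O(k\log(2b))$ bits per node.
- By (7), a sampled coefficient has conditional mean square at most twice its squared grid spacing. The coefficients therefore cost $\mathcal O(kJ)$ bits per node.

Their sum is $\mathcal O((k+\log n)\log(Mp))$. ∎

## B Proof of the lower bound

We first bound what can be learned about one Gaussian vector. We then build an objective that forces the nodes to learn $\Theta(\Lambda)$ such vectors in sequence.

### B.1 Estimating one vector

**Lemma 3.** *Let $U\sim\mathcal N(0,I_D)$. A sample is $\sqrt{\eta/b}\,U+Z$, with independent standard Gaussian noise $Z$. Players $0,\dots,n$ run a deterministic protocol that broadcasts at most $\ell$ bits, and then each lists at most $G$ points. Suppose that $D\ge C\log(2nG)$ and that one of the following holds for a small absolute constant $\eta_0$.*

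*(a) Each player holds $b$ samples of its own. At most $b$ samples in total are revealed publicly, each designated by the transcript so far. Also $\eta(\ell+D)\le\eta_0D$.*

*(b) Each player adaptively reads at most $b$ samples from a common pool. Also $\eta\le\eta_0$ and $\ell\le D/48$.*

*Then with probability at least $15/16$, no listed point lies within $\sqrt D/2$ of $U$.*

*Proof.* A ball of radius $r$ has volume at most $(2\pi e/D)^{D/2}r^D$. Hence every fixed $y$ satisfies

$$\Pr(\|U-y\|\le\sqrt D/2)\le(\sqrt e/2)^D\le e^{-D/6}.\tag{8}$$

We also use $\mathbb Ee^{\eta\|U\|^2}=(1-2\eta)^{-D/2}\le e^{2\eta D}$.

*Case (b).* Fix a bit string and run one player against it. Given $U$, the distinct samples that it reads are i.i.d. Their likelihood ratio against pure noise has second moment at most $e^{2\eta D}$ under pure noise. By Cauchy–Schwarz and (8), the player succeeds with probability at most $\sqrt G\,e^{\eta D-D/12}$. Take a union bound over the players and the $2^\ell$ strings.

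*Case (a): information in the transcript.* Pad the transcript $\Pi$ to exactly $\ell$ bits and $b$ distinct revealed samples. Temporarily give player $i$ its own parameter $u_i$ in place of $U$.

With respect to counting measure times standard Gaussian measure, $\Pi$ has density $\prod_ih_i(u_i)$. Here $h_i$ is the product of two factors:

- the likelihood ratio of the revealed samples of player $i$;
- the probability $g_i$, over its unrevealed samples, that it writes the bits attributed to it.

The density integrates to one. Differentiating in $u_i$ and $u_j$ shows that the scores of distinct players are orthogonal. The exchange of derivative and integral is valid because $g_i$ and $\nabla g_i$ are bounded and the other factors are Gaussian likelihood ratios.

Now set all $u_i=u$. Then

$$\nabla\ln h_i(u)=\sqrt{\eta/b}\,(p_i+m_i),$$

where $p_i$ is the sum of the player's revealed noises and $m_i$ is the conditional mean of the sum of its unrevealed noises. Jensen's inequality gives $e^{\|m_i\|^2/b}\le e^{\|m_i\|^2/(2b)}/g_i$, so $\|m_i\|^2\le2b\ln(1/g_i)$.

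Let $\tilde P$ generate a transcript from fair bits and fresh samples with parameter $u$. The true law has density $2^\ell\prod_ig_i\le2^\ell$ with respect to $\tilde P$. Nonnegativity of relative entropy gives $\mathbb E\sum_i\ln(1/g_i)\le\ell$.

Let $p^{(s)}$ be the vector $(p_0,\dots,p_n)$ after $s$ reveals. Under $\tilde P$, each reveal adds a standard Gaussian to one predictable block. A Gaussian integral then shows that

$$(b+s)^{-D/2}\exp\big(\|p^{(s)}\|^2/(2(b+s))\big)$$

is a supermartingale. Under the true law, therefore, $\mathbb E\exp(\|p^{(b)}\|^2/(4b))\le2^{\ell+D/2}$, and so $\mathbb E\sum_i\|p_i\|^2\le4b(\ell+D/2)$.

With $h=\prod_ih_i$, these bounds give $\mathbb E\|\nabla\ln h(U)\|^2\le12\eta(\ell+D)$.

The Gaussian logarithmic Sobolev inequality [28] states that $\operatorname{Ent}(h)\le\frac12\mathbb E[\|\nabla h\|^2/h]$ under the standard Gaussian measure. Integrating it over transcripts yields

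$$I(U;\Pi)\le6\eta(\ell+D)\le6\eta_0D.$$

*Case (a): adding one player's data.* Let $R_*=h(U)/\bar h$, where $\bar h$ is the marginal density of $\Pi$. Let $R_i$ be the likelihood ratio of all samples of player $i$ against pure noise, and put $R_i'=h_i(0)/h_i(U)$. Then

$$\mathbb E(\ln R_*)_+\le I(U;\Pi)+1,\qquad\mathbb ER_i\le e^{2\eta D},\qquad\mathbb ER_i'\le1.$$

The last bound holds because $h_i(0)\prod_{j\ne i}h_j(U)$ is a probability density.

Consider a reference law under which $\Pi$ has its true marginal, the unrevealed samples of player $i$ are pure noise conditioned on consistency with $\Pi$, and $U$ is independent of both. The true joint law of these three objects has density $R_*R_iR_i'$ with respect to it. Under the reference law, (8) applies to every point listed by player $i$.

Truncate each of the three factors at $e^{D/24}$. By Markov's inequality, some player succeeds with probability at most

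$$\frac{24(6\eta_0D+1)}D+(n+1)(e^{2\eta_0D}+1)e^{-D/24}+(n+1)Ge^{D/8-D/6}\le\frac1{16}.\qquad∎$$

### B.2 The objective

Let $\psi_{a,b}$ be a smooth function that equals $1$ on $(-\infty,a]$, equals $0$ on $[b,\infty)$, and has negative derivative on $(a,b)$. Put

$$\Gamma(y)=\frac y{\|y\|}\int_0^{\|y\|}\psi_{3,4}.$$

This map is the identity for $\|y\|\le3$ and has norm at most $4$. Its Jacobian has norm at most $1$, and its second derivative is bounded.

Write $x=(y,z_1,\dots,z_T)$ with $z_s\in\mathbb R^d$. Stage $s$ has a *key* $u_s$ in the space of $y$ and a *target* $v_s$ in the unit ball of $\mathbb R^d$. Put

$$r_s=\|z_s-v_s\|,\qquad\alpha_s=\psi_{1/4,1/3}(r_s),\qquad S_s=\sum_{j<s}(1-\alpha_j),\qquad\chi_s=\psi_{1/4,1/3}(\alpha_s)\,\psi_{1/4,1/3}(S_s).$$

For $w=(w_1,\dots,w_T)$, define

$$\begin{aligned}\Phi(x;w)={}&\tfrac12\|y\|^2+\sum_s\Big[\tfrac12(\|z_s\|-2)_+^2-C_0\psi_{1/8,1/2}(r_s)\Big]\\&-\sum_s\chi_s\Big[\langle w_s,\Gamma(y)\rangle+\psi_{1/8,1/4}(\|y-u_s\|)\,\psi_{1/4,5}(r_s)\Big].\end{aligned}$$

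The factor $\chi_s$ selects the first unfinished stage. The pull toward its target is visible only when $y$ is close to its key.

**Lemma 4.** *For a suitable absolute constant $C_0$, the following hold whenever all $\|u_s\|\le2$.*

1. *The $\chi_s$ have disjoint closed supports, and the Jacobian of $\chi_s\Gamma(y)$ has norm at most $C$.*
2. *$\Phi(\cdot\,;u)$ is $C$-smooth, and $\Phi(0;u)-\inf\Phi(\cdot\,;u)\le CT$.*
3. *If $r_T>1/2$, then $\|\nabla\Phi(x;u)\|\ge c$.*

*Proof.* On the support of $\chi_s$ we have $S_s\le1/3$ and $S_{s+1}\ge2/3$. This proves disjointness.

The function $1-\alpha_j$ is nonnegative with bounded Hessian, so $\|\nabla\alpha_j\|^2\le C(1-\alpha_j)$. The $\alpha_j$ depend on separate blocks. Hence $\|\nabla S_s\|^2\le CS_s$ and $\|\nabla^2S_s\|\le C$.

It follows that each $\chi_s$, and the entire last sum in $\Phi$, has bounded value, gradient and Hessian, independently of $C_0$. The first sum is block separable, with Lipschitz gradient in each block. Finally, $\Phi(0;u)\le0$ and $\Phi\ge-C_0T-9$. This proves claims 1 and 2.

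For claim 3, let $\partial_s$ be the derivative along $(z_s-v_s)/r_s$. Since $\|v_s\|\le1$,

$$\partial_s\tfrac12(\|z_s\|-2)_+^2\ge(\|z_s\|-2)_+\frac{\|z_s\|-1}{\|z_s\|+1}.$$

This is nonnegative, and it is at least $1/2$ when $r_s\ge4$.

If some $r_s\in[1/4,1/3]$, then $\partial_s\Phi\ge cC_0-C\ge1$ for large $C_0$.

Otherwise every $\alpha_j$ is locally constant, equal to $0$ or $1$, and $\alpha_T=0$. Let $s$ be the first index with $\alpha_s=0$. Locally $\chi_s=1$ and the other $\chi_j$ vanish. There are three cases.

- If $\|y\|>3$, then $\|\nabla_y\Phi\|\ge3-2=1$.
- If $\|y\|\le3$ and $\|y-u_s\|\ge1/8$, then $\nabla_y\Phi$ is $y-u_s$ times a factor at least $1$.
- If $\|y-u_s\|<1/8$, then $\partial_s\Phi\ge\min\{1/2,\min_{[1/3,4]}|\psi'_{1/4,5}|\}$. ∎

### B.3 Proof of Theorem 3

Assume that the claimed bound on $K$ fails, with $c$ sufficiently small. We take $x_0=0$.

*Choice of noise.* Split $y$ into blocks $j\ge0$ of dimension $D_j=2^jk$. Put

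$$\mu_j=\lambda_{2D_j},\qquad A_j=D_j\mu_j\min\{2^j,n\}.$$

Keep only blocks with $\mu_j>0$. Their total dimension is at most $N_0$. The diagonal matrix with entries $\mu_j$ on block $j$ has $l$th eigenvalue at most $\lambda_l$.

Let $T=\lfloor c_1\Lambda\rfloor$ for a small absolute constant $c_1$, and let $\ell=\lceil16nk\Lambda/T\rceil=\mathcal O(nk)$. For part (b), keep only blocks that also satisfy $D_j\ge48\ell$. Let $A$ be the sum of the retained $A_j$.

Compare $\mu_j$ with the eigenvalues whose indices lie in $(2D_j,4D_j]$. In part (a), this gives $q_k\sigma^2\le2\sigma^2+8A$, so $A\ge q_k\sigma^2/16$. In part (b), it gives $A\ge\frac n2\sum_{l>Cnk}\lambda_l$. In both parts, our assumption implies

$$MK\epsilon/(\Lambda A)\le16c.\tag{9}$$

*The random problem.* Draw the keys independently as centered Gaussians, with variance $\omega_j/D_j$ per coordinate in block $j$, where $\omega_j=A_j/A$. Draw the targets independently and uniformly, with $d=\lceil\log_2(16TM(K+1))\rceil$. The objective ignores any unused coordinates.

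A sample is $\xi=(\xi_1,\dots,\xi_T)$. Its coordinates are independent centered Gaussians, of variance $\mu_j/(C_3\epsilon)$ in block $j$. Define

$$F(x;\xi)=\frac{C_1C_2\epsilon}L\,\Phi\Big(\frac{Lx}{C_2\sqrt{C_1\epsilon}};\,u+\xi\Big).$$

Since $\Phi$ is affine in $w$, the sample gradients are unbiased. Let $\mathcal G$ be the event that all $\|u_s\|\le2$. Gaussian concentration gives $\Pr(\mathcal G^c)\le Te^{-k/2}\le1/8$.

By Lemma 4, we can fix $C_1,C_2,C_3$ and then $c_1$ so that the following hold on $\mathcal G$:

- $f$ is $L$-smooth and has initial gap at most $\Delta$.
- $\lambda_l(x)\le\lambda_l$ for all $l$ and $x$. Indeed, the noise at any point is the image of a single $\xi_s$ under a linear map of norm $\mathcal O(\sqrt\epsilon)$.
- $r_T>1/2$ implies $\|\nabla f\|^2\ge8\epsilon$.

From now on we use the coordinates of $\Phi$, and treat the output as one last query.

*An idealized run.* Keep a counter $s$, initially $1$. After the queries of an iteration are chosen, increase $s$ as long as one of them has $\|y-u_s\|\le1/4$. Stop if $s$ exceeds $T$.

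Otherwise, answer the queries with the function obtained from $\Phi$ by setting to zero $\psi_{1/8,1/4}(\|y-u_s\|)$ and, for all $j\ge s$, both $\alpha_j$ and $\psi_{1/8,1/2}(r_j)$. These answers depend only on data of earlier stages and on $u_s+\xi_s$.

They equal the true answers unless a query has $r_j\le1/2$ for some $j\ge s$. Call such a query a *guess*. Until the counter passes $j$, the idealized run is independent of $v_j$. A guess therefore occurs with probability at most $2TM(K+1)2^{-d}\le1/8$.

*Cost of one stage.* Put $t_0=\lfloor4K/T\rfloor$. Call a stage *cheap* if the counter leaves it after at most $t_0$ answered iterations and at most $\ell$ bits within that stage.

Fix $s$. Condition on all coins and all data of earlier stages, including the earlier components of every sample. This determines the run until the counter reaches $s$, while $u_s$ and all components $\xi_s$ remain fresh. If the stage is reached, continue with the counter frozen, for at most $t_0$ answered iterations and $\ell$ bits. Each node produces at most $2m(t_0+1)$ query points, including the public ones.

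Fix a block $j$, and condition further on all other blocks of $u_s$ and of the $\xi_s$. After rescaling, the frozen run is a protocol as in Lemma 3, with $D=D_j$, $b=mt_0$ and

$$\eta=\frac{b\,\omega_j/D_j}{\mu_j/(C_3\epsilon)}=\frac{C_3nb\epsilon}A\min\Big\{\frac{D_j}{nk},1\Big\}.$$

In part (a), replayed samples that predate the stage are assigned to player $0$ in order of first replay. By (9), the factor $C_3nb\epsilon/A$ is $\mathcal O(c)$. Since $\ell=\mathcal O(nk)$, the hypotheses of Lemma 3 hold.

So with probability at least $15/16$, every query has squared error greater than $\omega_j/4$ in block $j$. If $t_0=0$, the same conclusion follows directly from (8).

A query within $1/4$ of $u_s$ must have squared error at most $\omega_j/4$ in blocks of total weight at least $3/4$. By Markov's inequality, stage $s$ is cheap with probability at most $1/12$.

*Adding the stages.* By Markov's inequality again, more than $T/2$ stages are cheap with probability at most $1/4$. The probability that $\mathcal G$ holds and the true run sends at least $T\ell/4$ bits is also at most $1/4$.

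Hence, with probability at least $1/4$, the event $\mathcal G$ holds, no guess occurs, at most $T/2$ stages are cheap, and fewer than $T\ell/4$ bits are sent. On this event the idealized run follows the true run. Fewer than $T/4$ stages last more than $t_0$ iterations, and fewer than $T/4$ use more than $\ell$ bits.

So fewer than $T$ stages are completed, and the output has $r_T>1/2$. It follows that

$$\mathbb E\big[\mathbf 1_{\mathcal G}\|\nabla f(\hat x)\|^2\big]\ge2\epsilon,$$

which contradicts the assumed accuracy on every problem in $\mathcal G$. ∎
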